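# Steepest-Descent Augmentation with Few Inequalities or Few Variables: Integer and Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Loera, Hemmecke and Lee bounded the number of discrete steepest-descent augmentations by the number of circuits for a linear program, and by the size of the Graver basis for an integer program. With a fixed number of variables the first bound is a constant, but the second can be exponential in the encoding length. We ask how the rule really behaves when a problem is combinatorially small and its numbers are large. For integer programs with a fixed number $r$ of inequalities and Graver entries at most $\gamma$, the worst-case number of augmentations is $\Theta\big((\log\gamma)^r/(\log\log\gamma)^{r-1}\big)$. In fixed dimension the number is polynomial in the encoding length, and the degree must grow linearly with the dimension. For mixed-integer programs, the circuit bound survives one integer variable. With two, no bound depending only on the matrix exists, and six variables suffice for exponentially many augmentations.

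**Key words:** augmentation, Graver basis, circuit, steepest descent, fixed dimension, mixed-integer program.

## 1. Introduction.

We study steepest descent for problems

$$\min\{\,c^\top x \;:\; Ax=b,\ l\le x\le u,\ x\in X\,\},\tag{1}$$

where $A\in\mathbb Z^{d\times n}$ is nonzero, all data are integral, and entries of $l$ and $u$ may be infinite. The set $X$ is $\mathbb R^n$ (LP), $\mathbb Z^n$ (ILP), or a product of copies of $\mathbb Z$ and $\mathbb R$ (MILP). We assume that an optimal solution exists. The *inequalities* of (1) are its finite bounds, and $r$ is their number. The *dimension* is $k=n-\operatorname{rank}A$.

A *move* at a feasible point $x$ is a vector $w\neq0$ such that $x+w$ is feasible. Its *steepness* is $-c^\top w/\|w\|_1$. The idea of always taking a steepest move goes back to the shortest augmenting paths of Edmonds and Karp [7] and to Bland's extension to LPs (see [4] for the history).

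De Loera, Hemmecke and Lee [4] carried the rule over to ILPs. Write $v\sqsubseteq w$ if $v_iw_i\ge0$ and $|v_i|\le|w_i|$ for all $i$. The *Graver basis* $\mathcal G(A)$ is the set of $\sqsubseteq$-minimal nonzero integer vectors in $\ker A$. The set $\mathcal C(A)$ of *circuits* consists of the primitive integer vectors of minimal nonempty support in $\ker A$. It is proved in [4] that steepest descent takes at most $|\mathcal C(A)|$ augmentations on an LP and at most $|\mathcal G(A)|$ on an ILP. The mixed-integer case is set aside there.

These two bounds behave very differently. We have $|\mathcal C(A)|\le 2\binom n{k-1}$, whatever the entries of $A$ are. In contrast, the Graver basis of $(1\ \ 1\ \ M)$ contains the $M+1$ vectors $(j,M-j,-1)$, $0\le j\le M$. This suggests a question.

> When the number of variables or inequalities is fixed, how does the number of steepest-descent augmentations depend on the size of the numbers?

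To our knowledge, later work does not answer it. Borgwardt and Viss [2] treat LPs in general form. De Loera, Kafer and Sanità [5] prove a strongly polynomial bound for 0/1 polytopes. Ekbatani, Natura and Végh [8] give a bound for LPs that is polynomial in $n$ and the circuit imbalance. For feasible sets in $\{0,\dots,U\}^n$, Deza and Pokutta [6] recently obtained an upper bound $O((Un)^2\log(Un))$ and a lower bound $\Omega(n^{3/2})$. Their upper bound is still exponential in the encoding length for fixed $n$. Polynomial bounds for general ILPs are known for other rules, such as deepest descent [11, 4] and the slack-weighted rule of Schulz and Weismantel [14].

We use the following standard facts (see [12, Chapter 3]).

- Every integer $w\in\ker A$ is a sum of elements $g\in\mathcal G(A)$ with $g\sqsubseteq w$.
- Every real $w\in\ker A$ is a sum of positive multiples of circuits, each multiple being $\sqsubseteq w$.
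- The number $\gamma(A):=\max\{\|g\|_\infty: g\in\mathcal G(A)\}$ is at most $n\Delta(A)$, where $\Delta(A)$ is the largest absolute value of a subdeterminant of $A$.

Logarithms are to base two.

### 1.1. Our contributions

**Definition 1 (Discrete steepest descent [4]).** At a non-optimal feasible point $x_t$ of an ILP, choose a steepest $z_t$ among the moves that lie in $\mathcal G(A)$. Put $x_{t+1}=x_t+\alpha_tz_t$, where $\alpha_t$ is the largest integer that preserves feasibility.

Our upper bounds for this rule hold however ties are broken. We call a run *forced* if at each non-optimal iterate exactly one move, among all moves, is steepest. All our lower bounds come from forced runs.

The first result gives the exact order of growth for a fixed number of inequalities. The numbers of variables and equations are unrestricted.

**Theorem 1 (ILP case, few inequalities).** *Let $S_r(\gamma)$ be the largest number of discrete steepest-descent augmentations in a run on an ILP with at most $r$ inequalities and $\gamma(A)\le\gamma$. For every fixed $r\ge1$, as $\gamma\to\infty$,*

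$$S_r(\gamma)=\Theta\!\left(\frac{(\log\gamma)^r}{(\log\log\gamma)^{r-1}}\right).$$

*The lower bound is attained by forced runs in which $c$ is a unit vector.*

**Theorem 2 (ILP case, fixed dimension).**

*(a) On an ILP of dimension $k$ with $r$ inequalities, the number of discrete steepest-descent augmentations is less than $\big(r\lceil\log\gamma(A)\rceil+r+1\big)^k$.*

*(b) Fix $r\ge1$. For every $m\ge2$ there is an ILP with $7r-1$ variables, dimension $3r-1$ and $r$ inequalities that has a forced run of exactly $m^r$ augmentations. The ILP and the starting point have encoding length $O(m\log m)$.*

Like the bound $|\mathcal G(A)|$, the bound in (a) does not depend on $b$, $c$, $x_0$ or the values of the finite bounds. Note that $r\le 2n$, and that $\log\gamma(A)$ is at most linear in the encoding length of $A$.

A forced run stays forced if we add bounds that all its iterates satisfy. After a translation, the examples in (b) therefore also exist in the form $0\le x\le u$ used in [4]. This gives the following.

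**Corollary 1.** *Let $\varphi$ denote the encoding length. For every fixed $k\geq 2$, discrete steepest descent solves ILPs of dimension at most $k$ in $O((n\varphi)^k)$ augmentations. In the worst case it needs $\Omega\big((\varphi/\log\varphi)^{\lfloor (k+1)/3\rfloor}\big)$, even with $n=O(k)$. In particular, no bound of the form $f(n)\,\varphi^{O(1)}$ holds.*

In the mixed-integer case there is in general no finite Graver basis [10], so we work with moves directly. We assume there that all bounds are finite.

**Definition 2 (Mixed steepest descent).** At a non-optimal feasible point of a MILP, apply a steepest move. If there are several, apply one of largest 1-norm.

**Theorem 3 (MILP case).**

*(a) If at most one variable is integer, mixed steepest descent takes at most $|\mathcal C(A)|$ augmentations.*

*(b) There are fixed $A\in\mathbb Z^{2\times6}$, $b$, $c$ and $x_0$ with the following property. For $X=\mathbb Z^2\times\mathbb R^4$, every integer $N\ge1$ and bounds $0\le x_i\le N$, the run from $x_0$ is forced and has exactly $2N$ augmentations.*

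Thus the LP bound of [4] extends to one integer variable. With two integer variables, the number of augmentations can be exponential in the encoding length even for a fixed matrix.

The upper bounds for ILPs rest on a new property of runs (Lemma 3): the slack vector of an iterate is never dominated by the sum of two later slack vectors. When the two later iterates coincide, this allows the dyadic counting that Hayes and Larman [9] and Cook, Hartmann, Kannan and McDiarmid [3] used for vertices of integer hulls. The case of two different later iterates gives the $\log\log$ factors.

The lower bounds for ILPs come from an odometer built out of planar lattices. Each lattice is given by a second-order recurrence, in the spirit of Rubin's polygons [13]. Bárány, Howe and Lovász [1] construct integer hulls with many vertices in fixed dimension, but here the rule must also be made to visit many points.

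## 2. Proofs

For feasible $x$, let $\lambda(x)$ be the largest steepness of a move at $x$, with $\lambda(x)=0$ if $x$ is optimal. We use three elementary observations.

- If $w$ is a move at $x$, so is every nonzero $w'\in\ker A\cap X$ with $w'\sqsubseteq w$.
- If $\|\sum_i w_i\|_1=\sum_i\|w_i\|_1$, then every subsum is $\sqsubseteq\sum_iw_i$.
- Under the same hypothesis, the steepness of $\sum_i w_i$ is a weighted average of the steepnesses of the $w_i$.

In particular, at a non-optimal point of an ILP some element of $\mathcal G(A)$ is steepest among all moves. The next lemma is from [4], and its proof works for every $X$.

**Lemma 1.** *If $x$ is not optimal and $w$ is a steepest move at $x$, then $\lambda(x+w)\le\lambda(x)$.*

*Proof.* Put $\lambda=\lambda(x)$ and let $w'$ be a move at $x+w$. Then

$$-c^\top(w+w')\le\lambda\|w+w'\|_1\le\lambda\|w\|_1+\lambda\|w'\|_1.$$

Subtract $-c^\top w=\lambda\|w\|_1$. ∎

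### 2.1. Proof of the upper bounds in Theorems 1 and 2

Let $x_0,\dots,x_T$ be a run on an ILP with $\gamma(A)\le\gamma$, and put $\lambda_t=\lambda(x_t)$. By Lemma 1, $\lambda_0\ge\dots\ge\lambda_{T-1}>\lambda_T=0$. Let $v_i(t)\in\mathbb Z_{\ge0}$ be the slack of the $i$-th inequality at $x_t$.

We first need the argument by which [4] shows that no direction is repeated.

**Lemma 2.** *If $t_0<t$, then $z_{t_0}$ is not a move at $x_t$.*

*Proof.* Suppose it is. Then $\lambda_t\geq\lambda_{t_0}$, so $\lambda_{t_0}=\dots=\lambda_t=:\lambda>0$. The vector $w=x_t-x_{t_0}+z_{t_0}$ is a move at $x_{t_0}$, and hence

$$\lambda\Big(\|z_{t_0}\|_1+\sum_{j=t_0}^{t-1}\|\alpha_jz_j\|_1\Big)=-c^\top w\le\lambda\|w\|_1 .$$

So the triangle inequality is tight, and $(\alpha_{t_0}+1)z_{t_0}\sqsubseteq w$. This contradicts the maximality of $\alpha_{t_0}$. ∎

**Lemma 3 (Three-point lemma).** *Let $t_1,t_2>t_0$, possibly with $t_1=t_2$. Then some index $i$, called a witness, satisfies*

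$$v_i(t_1)+v_i(t_2)<v_i(t_0)\qquad\text{and}\qquad\min\{v_i(t_1),v_i(t_2)\}<\gamma .$$

*Proof.* By symmetry assume $t_1\le t_2$. Suppose there is no witness, and put $w=x_{t_1}-x_{t_0}$.

Let $g\in\mathcal G(A)$ with $g\sqsubseteq w$. Adding $g$ lowers the $i$-th slack by at most

$$\min\big\{\gamma,\ \max\{0,\,v_i(t_0)-v_i(t_1)\}\big\}.$$

Since $i$ is not a witness, this is at most $v_i(t_2)$. Thus every such $g$ is a move at $x_{t_2}$.

Decomposing $w$ into such elements gives $-c^\top w\le\lambda_{t_2}\|w\|_1$. Therefore

$$\lambda_{t_1-1}\sum_{j=t_0}^{t_1-1}\|\alpha_jz_j\|_1\ \le\ -c^\top w\ \le\ \lambda_{t_2}\|w\|_1\ \le\ \lambda_{t_1-1}\|w\|_1 .$$

As $\lambda_{t_1-1}>0$, the triangle inequality is tight, and so $z_{t_0}\sqsubseteq w$. But then $z_{t_0}$ is a move at $x_{t_2}$, contrary to Lemma 2. ∎

#### 2.1.1. Proof of part (a) of Theorem 2.

Put $\ell=\lceil\log\gamma\rceil$. Partition $\mathbb Z_{\ge0}$ into the *dyadic classes*

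$$\{0\},\quad[2^h,2^{h+1})\ \ (0\le h<\ell),\quad[2^\ell,\infty),$$

numbered in increasing order. Apply Lemma 3 with $t_1=t_2$. For $t_0<t_1$ it gives an $i$ with $v_i(t_1)<2^\ell$ and $2v_i(t_1)<v_i(t_0)$. Hence

$$\text{some slack lies in a strictly lower dyadic class at time }t_1\text{ than at time }t_0.\tag{2}$$

Consider the $M=r(\ell+1)$ hyperplanes on which a slack equals $2^h-\frac12$, for $0\le h\le\ell$. No iterate lies on one of them, and by (2) any two iterates are separated by one. They cut the $k$-dimensional affine space $\{x:Ax=b\}$ into at most $\sum_{j\le k}\binom Mj\le(M+1)^k$ cells. So $T+1\le(M+1)^k$, and we take $\gamma=\gamma(A)$. ∎

#### 2.1.2. Proof of the upper bound in Theorem 1.

Let $B\ge1$ be an integer. We define two more partitions of $\mathbb Z_{\ge0}$, both of which keep $\{0\}$ and $[2^\ell,\infty)$ as classes.

- The other *fine classes* arise by cutting each $[2^h,2^{h+1})$, $h<\ell$, into $2^B$ half-open intervals of length $2^{h-B}$.
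- The other *coarse classes* arise by merging these dyadic intervals in consecutive groups of $B$, the last group possibly being smaller.

*Claim.* In Lemma 3, an index $j$ is not a witness if $v_j(t_1)$ is in the fine class of $v_j(t_0)$ and $v_j(t_2)$ is in its coarse class.

This is immediate if $v_j(t_0)=0$ or $v_j(t_0)\ge2^\ell$. Otherwise $v_j(t_0)\in[2^h,2^{h+1})$ for some $h<\ell$, and $v_j(t_0)-v_j(t_1)<2^{h-B}<v_j(t_2)$. This proves the claim.

Call a time $t_0$ *regular* if, for every $i$, there is a later time at which each slack other than the $i$-th lies in the same fine class as at $t_0$. For a given $i$ and given fine classes of the other slacks, only the last time with these classes fails the condition. So at most $r(\ell2^B+2)^{r-1}$ times are not regular.

A *box* is a product of $r$ coarse classes. Let $t_0$ be regular, and suppose the slack vector at a time $t_2>t_0$ lies in the same box as that at $t_0$. Fix $i$, and let $t_1$ be the later time that regularity provides for $i$. By the claim, only $i$ can be a witness for $t_0,t_1,t_2$. Hence $v_i(t_2)<v_i(t_0)$, and this holds for every $i$.

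So all slacks decrease along the regular times of one box. By (2), the sum of the numbers of their dyadic classes decreases strictly. Within a box this sum takes at most $rB$ values. Consequently

$$T+1\le rB\big(\lceil\ell/B\rceil+2\big)^r+r\big(\ell2^B+2\big)^{r-1}.$$

For $\ell\geq2$ take $B=\lceil(\log\ell)/r\rceil$. The first term is $O(\ell^r/(\log\ell)^{r-1})$ and the second is $O(\ell^{\,r-1/r})$. ∎

### 2.2. Proof of the lower bounds in Theorems 1 and 2

We build an odometer with $r$ registers. Each register holds a stock, which it spends on digits that get smaller and more expensive. A congruence makes every register act in every step, and an empty register other than the first has to be refilled. We first describe the odometer by a lexicographic rule and then realize that rule by the 1-norm.

Fix integers $m_1,\dots,m_r\ge2$. Put $K_i=m_{i+1}\cdots m_r$, so that $K_r=1$, and put $\mu=K_1+1$. All congruences are modulo $\mu$.

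#### 2.2.1. Registers.

A *register* with $m$ digits consists of a full-rank integer lattice $\Gamma$, nonnegative *digits* $g_1,\dots,g_m\in\Gamma$, and three linear forms: the *price* $p$, the *consumption* $q$ and the *count* $\chi$. We use two kinds.

*Planar register.* Let $a_0=a_1=1$ and $a_{j+1}=(\mu+2)a_j-a_{j-1}$. Put $g_j=(a_j,a_{m+1-j})$ for $0\le j\le m+1$, and let $\Gamma=\mathbb Zg_0+\mathbb Zg_1$. The form $p$ is the first coordinate, and $q=\chi$ is the second.

*Binary register.* Let $\Gamma=\mathbb Z^m$, and let $g_j$ be the $j$-th unit vector. Put $p(g_j)=j$, $q(g_j)=2^{m-j}$ and $\chi(g_j)=1$.

**Lemma 4.** *Let $1\le K<\mu$ be an integer, with $K=1$ if the register is binary. Write $p_j=p(g_j)$ and $q_j=q(g_j)$. Let $1\le j\le m$, and let $y\in\Gamma$ satisfy $y\ge0$ and $q(y)<(K+1)q_j$.*

*(i) We have $q_m=1$, $\chi(g_j)\equiv1$ and $K(q_{j+1}+\dots+q_m)<q_j$.*

*(ii) If $q(y)=0$, then $\chi(y)=0$.*

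*(iii) If the register is planar and $p(y)<\mu p_j$, then $y=tg_j$ for an integer $0\le t\le K$.*

*(iv) If $t$ is an integer with $0\le t<\mu$, $\chi(y)\equiv t$ and $p(y)\le tp_j$, then $y=tg_j$.*

*Proof.* Part (ii) is clear for both kinds.

Consider a planar register. By induction, $a_j\equiv1$ for all $j$, and $a_{j+1}\ge(\mu+1)a_j$ for $j\ge1$. Summing a geometric series gives $q_{j+1}+\dots+q_m<q_j/\mu$, and (i) follows.

The relation $g_{j+1}=(\mu+2)g_j-g_{j-1}$ shows that $g_j,g_{j+1}$ is a basis of $\Gamma$. Thus

$$\det\Gamma=a_{j+1}a_{m+1-j}-a_ja_{m-j}\ge\mu\,p_jq_j .$$

In (iii), the number $\det(g_j,y)=p_jq(y)-q_jp(y)$ is a multiple of $\det\Gamma$. It is also a difference of two numbers in $[0,\mu p_jq_j)$, so it is zero. Since $g_j$ belongs to a basis, $y=tg_j$ with $t$ an integer, and $0\le t\le K$ by the hypotheses on $y$.

In (iv), part (iii) gives $y=t'g_j$ with $0\le t'<\mu$. Then $t'\equiv\chi(y)\equiv t$, so $t'=t$.

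Now consider a binary register. Part (i) is clear. In (iv), $q(y)<2q_j$ forces the first $j-1$ entries of $y$ to vanish. Also $\chi(y)\ge t$, because $\chi(y)\ge0$ and $\chi(y)\equiv t$. Hence $p(y)\ge j\chi(y)\ge jt$, with equality throughout only for $y=tg_j$. ∎

#### 2.2.2. The odometer.

Take $r$ registers, the $i$-th with lattice $\Gamma_i$ and digits $g_{i,1},\dots,g_{i,m_i}$. All are planar, except that the last may be binary if $r\ge2$. Lemma 4 applies to register $i$ with $K=K_i$. Let

$$\Lambda=\big\{\,w=(y_1;\,s_2,y_2;\,\dots;\,s_r,y_r)\;:\;y_i\in\Gamma_i,\ s_i\in\mathbb Z,\ \ \chi(y_i)+s_i\equiv\chi(y_1)\ \ (i\ge2)\,\big\},$$

and put $s_1=0$. Let $\epsilon_1=0$ and $\epsilon_i=1$ for $i\ge2$. Register $i$ starts with the stock

$$Q_i=K_i\sum_{j=1}^{m_i}q(g_{i,j})-\epsilon_i .$$

A vector $w\in\Lambda$ changes this stock by $\rho_i(w)=Q_is_i-q(y_i)$.

For each $J=(j_1,\dots,j_r)$ with $1\le j_i\le m_i$, define $z_J\in\Lambda$ as follows. Put $y_1=g_{1,j_1}$, and for $i\ge2$ put

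$$(s_i,y_i)=\begin{cases}(1,0)&\text{if }(j_i,\dots,j_r)=(m_i,\dots,m_r)\quad\text{(a refill)},\\(0,g_{i,j_i})&\text{otherwise.}\end{cases}$$

Apply the vectors $z_J$ in lexicographic order of $J$. Let $\nu_i$ be the number of tuples $J'\ge_{\rm lex}J$ that share their first $i$ entries with $J$, so that $1\le\nu_i\le K_i$. Just before $z_J$ is applied, the $i$-th stock is

$$v_i(J)=\nu_i\,q(g_{i,j_i})+K_i\sum_{j>j_i}q(g_{i,j})-\epsilon_i.$$

This follows by induction. The formula gives $Q_i$ when $j_i=\dots=j_r=1$. A step that does not refill register $i$ removes one term $q(g_{i,j_i})$. At a refill the formula gives $0$, and the stock returns to $Q_i$.

After the last step the first stock is $0$, and the $i$-th is $Q_i$ for $i\ge2$. By Lemma 4(i),

$$0\le v_i(J)<(\nu_i+1)\,q(g_{i,j_i}).\tag{3}$$

Define

$$\tau(w)=q(y_1),\qquad\xi(w)=\big(p(y_1),s_2,p(y_2),\dots,s_r,p(y_r)\big)\in\mathbb Z^{2r-1}.$$

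**Lemma 5.** *Let $w\in\Lambda$ satisfy $w\ge0$, $\tau(w)\ge1$, and $v_i(J)+\rho_i(w)\ge0$ for all $i$. If*

$$\xi(w)/\tau(w)\le_{\rm lex}\xi(z_J)/\tau(z_J),$$

*then $w=z_J$.*

*Proof.* By (3), $q(y_1)<(\nu_1+1)q(g_{1,j_1})\le\mu\,q(g_{1,j_1})$. Comparing first entries in the hypothesis gives $p(y_1)<\mu\,p(g_{1,j_1})$. By Lemma 4(iii), $y_1=tg_{1,j_1}$ for an integer $t$, and $1\le t\le\nu_1<\mu$. Thus $\chi(y_1)\equiv t$, and the hypothesis becomes

$$\xi(w)\le_{\rm lex}t\,\xi(z_J).\tag{4}$$

We show by induction on $i$ that $w$ and $tz_J$ agree in their first $i$ blocks and that $t\le\nu_i$. Let $i\ge2$ and assume this for $i-1$.

Suppose first that $z_J$ does not refill register $i$. Then (4) gives $s_i=0$, and next $p(y_i)\le t\,p(g_{i,j_i})$. We also have $\chi(y_i)\equiv t$ and $q(y_i)\le v_i(J)$. By (3) and Lemma 4(iv), $y_i=tg_{i,j_i}$. Using (3) again gives $t\le\nu_i$.

Suppose now that $z_J$ refills register $i$. Then $v_i(J)=0$ and $\nu_{i-1}=1$, so $t=1$. By (4), $s_i\le1$. If $s_i=0$, then $q(y_i)=0$, and so $\chi(y_i)=0$ by Lemma 4(ii). This contradicts $\chi(y_i)+s_i\equiv1$. Hence $s_i=1$ and $\chi(y_i)\equiv0$, and (4) gives $p(y_i)\le0$. Moreover $q(y_i)\le Q_i<(K_i+1)q(g_{i,1})$. Lemma 4(iv), applied to the first digit with multiplier $0$, gives $y_i=0$.

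At the end $t\le\nu_r=1$, so $w=z_J$. ∎

#### 2.2.3. The integer program.

Let $k$ be the rank of $\Lambda$, which is also the number of entries of $w$. Let $\beta(w)\in\mathbb Z^k$ list

- the coordinates of each $y_i$ in the defining basis of $\Gamma_i$, and
- the integers $(\chi(y_i)+s_i-\chi(y_1))/\mu$ for $i\ge2$.

Then $\beta:\Lambda\to\mathbb Z^k$ is an isomorphism. Write $\rho=(\rho_1,\dots,\rho_r)$ and $e(w)=\|\rho(w)\|_1+\|\beta(w)\|_1$, and set

$$R=\max\Big\{Q_1,\ \max_J\big(\|z_J\|_1+\|\xi(z_J)\|_1+e(z_J)\big)\Big\},\qquad E=2R^3,\qquad G=E^{2r},\qquad H=GR.$$

Define

$$\kappa(w)=\sum_{j=1}^{2r-1}E^{2r-j}\xi_j(w),\qquad\Phi(w)=\big(\rho(w),\ \beta(w),\ Gw,\ H\tau(w)+\kappa(w)-G\,\mathbf 1^\top w\big).$$

The coefficients of each price form are at most $R$. For a binary register this holds because $m_r\le K_1\le Q_1$. So the coefficients of $\kappa$ lie in $[0,G]$.

The vector $\Phi(w)$ has $n=r+2k+1$ entries. Each entry outside the block $\beta(w)$ is an integer linear function of that block. Let $A$ have one row for each of these relations. Then $\ker A\cap\mathbb Z^n=\Phi(\Lambda)$, and the dimension is $k$.

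Put $x_0=(Q_1,\dots,Q_r,0,\dots,0)$. Our ILP minimizes the first variable, subject to $Ax=Ax_0$ and nonnegativity of the first $r$ variables. These $r$ variables are the stocks. The steepness of $\Phi(w)$ is $\tau(w)/\|\Phi(w)\|_1$.

**Lemma 6.** *The run from $x_0$ is forced. It consists of the $m_1\cdots m_r$ augmentations $\Phi(z_J)$ in lexicographic order.*

*Proof.* Suppose the run has reached the stocks $v_i(J)$, and put $z=z_J$. We have seen that $\Phi(z)$ is a move. Let $\Phi(w)$ be any other improving move. Both $\tau(w)$ and $\tau(z)$ lie in $[1,Q_1]\subseteq[1,R]$. We must show that

$$D:=\frac{\|\Phi(w)\|_1}{\tau(w)}-\frac{\|\Phi(z)\|_1}{\tau(z)}>0 .$$

Let $w^-$ be the negative part of $w$. The last two blocks of $\Phi(w)$ give

$$\|\Phi(w)\|_1\ge H\tau(w)+\kappa(w)+2G\|w^-\|_1 .$$

Since $z\ge0$ and $H\ge G\|z\|_1$, the last entry of $\Phi(z)$ is nonnegative. Hence

$$\|\Phi(z)\|_1=H\tau(z)+\kappa(z)+e(z).$$

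Suppose $w$ has a negative entry. Then $\kappa(w)+2G\|w^-\|_1\ge G\|w^-\|_1\ge G$, while $\kappa(z)+e(z)\le RE^{2r-1}$. So $D\ge G/R-RE^{2r-1}>0$.

Suppose $w\ge0$. By Lemma 5, $\xi(w)/\tau(w)>_{\rm lex}\xi(z)/\tau(z)$. At the first position $j$ where these vectors differ, the difference is at least $1/R^2$. The later entries of $\xi(w)$ are nonnegative, so

$$D\ \ge\ \frac{E^{2r-j}}{R^2}-E^{2r-j-1}\big(\|\xi(z)\|_1+e(z)\big)\ \ge\ E^{2r-j-1}(2R-R)>0 .$$

Thus $\Phi(z)$ is the only steepest move. It therefore lies in $\mathcal G(A)$, and its maximal multiplier is $1$. After the last $J$ the objective value is $0$, which is optimal. ∎

#### 2.2.4. Choice of the parameters.

Here $r$ is fixed. In a planar register, the entries of $g_0,\dots,g_{m_i}$ and their coordinates in the basis $g_0,g_1$ are at most $(\mu+3)^{m_i}$ in absolute value. In a binary register all numbers are at most $2^{m_r}$. The numbers $R,E,G,H$ and the entries of $A$, $x_0$ and $Ax_0$ are polynomially bounded in these quantities.

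*Proof of part (b) of Theorem 2.* Take all registers planar, with $m_i=m$. Then $k=3r-1$, $n=7r-1$ and $\log\mu=O(\log m)$. The encoding length is $O(m\log m)$, and Lemma 6 gives $m^r$ augmentations. ∎

*Proof of the lower bound in Theorem 1.* For $r=1$ we have $\mu=2$. The instance just described then has $\log\gamma(A)=O(m)$ and $m$ augmentations, as required.

For $r\ge2$, take planar registers with $m_1=\dots=m_{r-1}=m$ and a binary register with $m_r=m\lceil\log m\rceil$. The run has $m^r\lceil\log m\rceil$ augmentations, and the entries of $A$ are $2^{O(m\log m)}$.

It remains to bound $\gamma(A)$. The entries $Gy_r$ of $\Phi(w)$ are $G$ times entries of $\beta(w)$. Delete these variables and their defining rows, and call the resulting matrix $A'$. The deletion is an isomorphism of integer kernels that preserves $\sqsubseteq$ in both directions. Hence $\gamma(A)\le G\gamma(A')$.

The matrix $A'$ has $O(1)$ rows, so $\Delta(A')=2^{O(m\log m)}$. It follows that $\log\gamma(A)\le Cm\log m$ for a constant $C=C(r)$.

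Given a large $\gamma$, take the largest $m$ with $Cm\log m\le\log\gamma$. Then $m=\Theta(\log\gamma/\log\log\gamma)$, and

$$S_r(\gamma)\ge m^r\log m=\Omega\big((\log\gamma)^r/(\log\log\gamma)^{r-1}\big).\qquad∎$$

### 2.3. Proof of Theorem 3

We first check that Definition 2 makes sense. The moves that change an integer variable form a compact set. Any other move splits into multiples of circuits that are themselves moves, and one of these is at least as steep. So a steepest move exists. The steepest moves together with $0$ form a compact set, so a longest one exists too.

#### 2.3.1. Proof of part (a): one integer variable.

Let $\eta(w)$ be the entry of $w$ at the integer variable, or $0$ if there is none. Let $w$ at $x$ and $w'$ at $x+w$ be consecutive augmentations, of steepness $\lambda$ and $\lambda'$.

By Lemma 1, $\lambda'\le\lambda$. If equality held, then

$$\lambda(\|w\|_1+\|w'\|_1)=-c^\top(w+w')\le\lambda\|w+w'\|_1,$$

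and $w+w'$ would be a longer steepest move at $x$. So $\lambda'<\lambda$.

*Claim.* Some circuit has steepness in $[\lambda',\lambda]$.

If $|\eta(w)|\ge2$, replace $x$ by $x+(1-1/|\eta(w)|)w$ and $w$ by $w/|\eta(w)|$. The new point is feasible and is reached by a steepest move, so $\lambda(x)\le\lambda$ still holds. Scale $w'$ down in the same way, keeping its starting point. We may thus assume that $\eta(w),\eta(w')\in\{0,\pm1\}$.

Suppose one of $w$, $w'$, $w+w'$ has $\eta=0$. That vector is a move of steepness at least $\lambda'$, at a point where no move is steeper than $\lambda$. All terms of its sign-compatible circuit decomposition have $\eta=0$, so they are moves at the same point. The steepest term proves the claim.

Otherwise $\eta(w)=\eta(w')=\pm1$. Let $g\sqsubseteq w'$ be the steepest term in a circuit decomposition of $w'$. Its steepness is at least $\lambda'$. The point $x+w+g$ satisfies the equations and the bounds, and $|\eta(w+g)|\ge1$. By convexity, $(w+g)/|\eta(w+g)|$ is a move at $x$. Therefore

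$$-c^\top(w+g)\le\lambda\|w+g\|_1\le\lambda\|w\|_1+\lambda\|g\|_1 .$$

So $g$ has steepness at most $\lambda$, and the claim is proved.

Let $\lambda_0>\dots>\lambda_{T-1}>0$ be the steepnesses of the first $T$ augmentations. Each of the $T$ intervals

$$[\lambda_0,\infty),\ [\lambda_1,\lambda_0],\ \dots,\ [\lambda_{T-1},\lambda_{T-2}]$$

contains the steepness of a circuit. For the first interval, this follows by decomposing the first augmentation. A number lies in at most two of the intervals, and at most half of the circuits have positive steepness. Hence $T\le|\mathcal C(A)|$. ∎

#### 2.3.2. Proof of part (b): two integer variables.

The variables are $(y_1,y_2,f_1,f_2,v_1,v_2)\in[0,N]^6$, with $y_1,y_2$ integer. We minimize $-y_1-y_2$ subject to

$$\begin{aligned}4(y_1-f_1)-(y_2-f_2)+10v_1&=4,\\-(y_1-f_1)+4(y_2-f_2)+10v_2&=0.\end{aligned}$$

The starting point is $x_0=(0,0,0,0,\tfrac25,0)$.

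*Claim.* Let $0<\theta\le1$, and suppose the current point has $(v_1,v_2)=(4\theta/10,\,0)$. Among the nonzero vectors of $\ker A\cap X$ that keep $v_1$ and $v_2$ nonnegative, the only steepest one is

$$z=(1,\ 0,\ 1-\theta,\ 0,\ -4\theta/10,\ \theta/10).$$

Every such vector has the form

$$w=(\eta_1,\ \eta_2,\ \eta_1-\alpha_1,\ \eta_2-\alpha_2,\ -d_1/10,\ d_2/10),$$

with $\eta_1,\eta_2\in\mathbb Z$, $\alpha_1,\alpha_2\in\mathbb R$ and

$$d_1=4\alpha_1-\alpha_2\le4\theta,\qquad d_2=\alpha_1-4\alpha_2\ge0 .$$

It is improving exactly when $\tau:=\eta_1+\eta_2\ge1$. With $\varepsilon=\|w\|_1-2\tau$, its steepness is $1/(2+\varepsilon/\tau)$. So we have to minimize $\varepsilon/\tau$, and $z$ gives the value $-\theta/2$.

Since $\alpha_1+\alpha_2=(d_1-d_2)/3$, we have

$$\varepsilon\ \ge\ (|\eta_1|+|\eta_2|-\tau)-\frac{d_1-d_2}3+\frac{d_1+d_2}{10}\ \ge\ (|\eta_1|+|\eta_2|-\tau)-\frac{14\theta}{15}.\tag{5}$$

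There are four cases.

- If $\tau\ge2$, then (5) gives $\varepsilon/\tau\ge-7\theta/15>-\theta/2$.
- If $\tau=1$ and some $\eta_i$ is negative, then (5) gives $\varepsilon\ge2-14\theta/15>0$.
- If $(\eta_1,\eta_2)=(0,1)$, then $\varepsilon\ge|\alpha_1|-\alpha_2\ge0$, because $\alpha_2\le\alpha_1/4$.
- If $(\eta_1,\eta_2)=(1,0)$, then $d_1+d_2=5(\alpha_1-\alpha_2)$ and $\alpha_1\le\theta+\alpha_2/4$ give
$$\varepsilon\ \ge\ -\alpha_1+|\alpha_2|+\frac{\alpha_1-\alpha_2}2\ \ge\ -\frac\theta2+|\alpha_2|-\frac58\alpha_2\ \ge\ -\frac\theta2 .$$
Equality throughout requires $\alpha_2=0$ and $\alpha_1=\theta$, that is, $w=z$.

This proves the claim.

Applying $z$ leads to $(v_1,v_2)=(0,\,4\theta'/10)$ with $\theta'=\theta/4$. The kernel, the objective and the norm are invariant under exchanging the indices $1$ and $2$. So the claim applies again with the indices exchanged.

Starting from $\theta=1$, the resulting steps raise $y_1$ and $y_2$ alternately by one. Along the way $0\le f_i\le y_i$ and $0\le v_i\le\frac25$, so the first $2N$ steps respect all bounds. Each is therefore the only steepest move. They end at $y_1=y_2=N$, which is optimal. ∎

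## 3. Concluding remarks

With a fixed number of variables, steepest descent shows three kinds of worst-case behavior. The number of augmentations is bounded by a constant when at most one variable is integer. It is polynomial in the encoding length, of degree $\Theta(k)$, when all variables are integer. It can be exponential when two integer variables are mixed with continuous ones.

Two gaps remain. First, we determine the degree in fixed dimension only up to a factor of about three: it lies between $\lfloor(k+1)/3\rfloor$ and $k$. Second, for $r\geq 2$ the examples that attain the bound of Theorem 1 use $\Theta(\log\gamma)$ variables. Those of Theorem 2(b) use a constant number but are shorter by a factor of order $\log\log\gamma$. We do not know whether this loss can be avoided.
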